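# How Slowly Can the Mixers Switch? Blind Multiband Sampling Without a Nyquist-Rate Clock

Claude

*Autonomous unpublished manuscript*

*Abstract*—The modulated wideband converter samples sparse multiband signals far below the Nyquist rate. Its sign waveforms, however, are clocked at the Nyquist rate, and this has been regarded as necessary. We show that it is not, and determine how slow the clock can be. Suppose the input has $N$ bands and each channel samples at $q$ times the repetition rate of the waveforms. If $q<2N$, the clock can be slowed by the factor $q$, asymptotically, and by no more. If $q>2N$, the bandlimit becomes irrelevant: one explicit waveform, with two transitions per period, determines every $N$-band signal however high its carriers. The clock rate and the sampling rate can then both approach twice the occupied bandwidth. The proof rests on an analogue of Chebotarëv's theorem for the sinc kernel. We also find the price in noise, with matching upper and lower bounds. Under a common clock, the best energy gain drops by two powers of the compression ratio at each of the first multiples of the clock rate that the Nyquist rate passes. With free switching instants, it is only proportional to the switching rate.

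## I. Introduction

The modulated wideband converter (MWC) of Mishali and Eldar [1] acquires a signal made of $N$ bands of width $B$, whose locations are unknown. Each of $m$ channels multiplies the input by a periodic sign waveform, applies a lowpass filter, and samples at a low rate $f_s$. The total rate can approach $2NB$, which is the minimum for blind recovery [2].

One component remains fast. A waveform with repetition rate $f_p$ and $M$ chips per period is produced by a shift register clocked at $f_c=Mf_p$. According to [1, Theorem 1], recovery requires $f_c\ge f_{\rm NYQ}$, up to rounding. The argument is given for $f_s=f_p$, and the conclusion is asserted for $f_s>f_p$ as well. It has since served as a design constraint, and the power and area of the resulting generators are a recognized obstacle [3].

In this paper, we ask how slow the clock can actually be. The argument of [1] uses the fact that spectrum slices spaced $f_c$ apart produce proportional measurements. This is no longer true when $f_s=qf_p$ with $q>1$. A channel then sees each slice through $q$ consecutive harmonics, and the decay of the harmonics, usually treated as a nuisance, distinguishes the slices.

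Our main contribution is the correct parameter region. We prove that blind recovery requires

$$mq\ge 2N,\qquad\text{and}\qquad q>2N\ \text{ or }\ qf_c\ge f_{\rm NYQ},$$

and that these conditions are sufficient for every prime $M$ above a threshold depending only on $N$ and $q$. For $q>2N$ the threshold is $2N+1$, one channel is enough, and the waveform is explicit. In the design example of [1], a 667 MHz clock replaces the 10 GHz clock, as far as uniqueness is concerned.

Our second contribution is a stability analysis, which is sharp up to constants. A common slow clock leads to severe noise amplification, whatever the sign patterns. The cause is the common grid rather than slow switching, since equally slow waveforms with free switching instants avoid it.

The paper is organized as follows. Section II formulates the problem. Section III gives the necessary and sufficient conditions, and Section IV treats stability. Related work is reviewed in Section V.

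## II. Formulation and Background

### A. Problem formulation

*Definition 1:* For even $N$, the set $\mathcal M$ consists of the real signals $x\in L_2$ whose Fourier transform $X(f)$ is supported on at most $N$ intervals in $[-f_{\rm NYQ}/2,f_{\rm NYQ}/2]$, each of length at most $B$.

As in [1], we take $f_p\ge B$ and $f_s=qf_p$ with $q$ odd. We choose units in which $f_p=1$, so that $f_s=q$ and $f_c=M$. The compression ratio $L=f_{\rm NYQ}/f_p$ is assumed to be at least $2N$. In Section III we allow $L=\infty$.

Channel $i$ multiplies $x(t)$ by a 1-periodic waveform $p_i(t)\in\{\pm1\}$. An ideal filter with cutoff $q/2$ then yields $y_i(t)$, which is determined by its samples at rate $q$. We say that *blind recovery is possible* if distinct signals in $\mathcal M$ give distinct outputs. Stability is measured by the worst-case energy gain

$$\sigma^2=\inf_{x\ne x'\in\mathcal M}\frac{\sum_i\|y_i-y_i'\|^2}{\|x-x'\|^2}.$$

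Throughout, $j=\sqrt{-1}$, and $C,\kappa$ denote positive constants that may change between occurrences.

### B. Frequency domain analysis

Let $c_{i,n}$ be the Fourier coefficients of $p_i$, and let $W=\{k\in\mathbb Z:|k|\le(q-1)/2\}$. For $|f|<1/2$, put $z_l(f)=X(f+l)$. Then [1, Section III-D]

$$Y_i(f+k)=(\mathbf A\mathbf z(f))_{i,k},\qquad \mathbf A_{(i,k),l}=c_{i,k-l},\qquad k\in W,\ l\in\mathbb Z. \tag{1}$$

By Parseval's identity, the input and output energies are the integrals of $\|\mathbf z(f)\|^2$ and $\|\mathbf A\mathbf z(f)\|^2$. The next lemma passes between $\mathbf A$ and real signals.

*Lemma 1:*

(a) For a difference of two signals in $\mathcal M$, and for almost every $f$, the vector $\mathbf z(f)$ is $2N$-sparse and supported on $|l|<(L+1)/2$.

(b) Let $\mathbf u\neq\mathbf 0$ and $f_0\in\{0,1/2\}$. Suppose that the numbers $|l+f_0|$, $l\in\operatorname{supp}(\mathbf u)$, take at most $N$ values, all in $(0,L/2)$. Then some pair $x\ne x'$ in $\mathcal M$ has energy gain $\|\mathbf{Au}\|^2/\|\mathbf u\|^2$.

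*Proof:* Part (a) holds because each band has length at most 1. For (b), take a short interval $\Delta\subset(0,1/2)$ with endpoint $f_0$. Define a spectrum with value $u_l$ on $l+\Delta$, value $\bar u_l$ on $-l-\Delta$, and zero elsewhere. It belongs to a real signal, which has the stated gain because $c_{i,-n}=\bar c_{i,n}$. The spectrum lies in at most $N$ symmetric pairs of short intervals. Give at most $N/2$ of the pairs to $x$ and at most $N/2$ to $-x'$. ∎

Until Section IV-B, the waveforms share a clock: $p_i(t)=\alpha_{is}\in\{\pm1\}$ on $[s/M,(s+1)/M)$ for $0\le s<M$. With $\theta=e^{-j2\pi/M}$ and $P_i(w)=\sum_s\alpha_{is}w^s$, we have

$$c_{i,n}=d_nP_i(\theta^n),\qquad d_0=\frac1M,\qquad d_n=\frac{1-\theta^n}{j2\pi n}\quad(n\ne0). \tag{2}$$

Define an $M$-periodic sequence by $a_i(0)=P_i(1)/M$ and by $a_i(n)=(1-\theta^n)P_i(\theta^n)/(j2\pi)$ for $n\not\equiv0$. Then

$$\mathbf A_{(i,k),l}=a_i(k-l)\,G_{kl},\qquad
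G_{kl}=\begin{cases}1/(k-l)&k\not\equiv l \pmod M\\ 1&k=l\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

We call a residue class of columns modulo $M$ simply a *class*. Within a class, the factor $a_i(k-l)$ is the same for all columns. They can be separated only by the Cauchy factor $G_{kl}$. Recall that a Cauchy matrix $[1/(k-l)]$, with distinct row and column nodes, has no vanishing minor.

## III. Sampling with a Slow Clock

### A. Necessary conditions

*Theorem 1 (Necessary conditions):* If blind recovery is possible, then

$$mq\ge2N,\qquad\text{and}\qquad q>2N\ \text{ or }\ qM\ge L. \tag{4}$$

*Proof:* If $mq<2N$, the columns $-N\le l\le N-1$ are dependent. Lemma 1(b), with $f_0=1/2$, gives two signals with the same output.

Now suppose that $q<2N$ and $qM<L$. Let $f_0=0$ for even $M$ and $f_0=1/2$ for odd $M$. Consider the $q+1$ columns $l=bM/2-f_0$, where $b$ is odd and $|b|\le q$. They lie in one class. By (3), every row of this submatrix is a multiple of one of $q$ rows of $G$, so the columns are dependent. The numbers $|l+f_0|$ take $(q+1)/2\le N$ values, all in $(0,L/2)$, and Lemma 1(b) applies again. ∎

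For $q=1$, this is the condition of [1]. For larger $q$, it leaves room for a much slower clock, and a simple example shows that the room is real.

Take one channel with a square wave ($M=2$) and $q=4N+1$. The nonzero coefficients are $c_{1,n}=2/(j\pi n)$ for odd $n$. Rows of one parity therefore see only columns of the other parity, through a Cauchy matrix with at least $2N$ rows. Hence any $2N$ columns are independent, with no restriction on $L$. In particular, the clock condition of [1, Theorem 1] does not hold for $f_s>f_p$.

### B. A single channel

The square wave needs twice the minimal sampling rate. A prime number of chips removes this factor.

*Theorem 2 (Sufficient conditions, $q>2N$):* Let $q\ge2N+1$, and let $M\ge2N+1$ be prime. Use one channel with the sign pattern $(-1,+1,\dots,+1)$. Then any $2N$ columns of $\mathbf A$ are linearly independent. Consequently, blind recovery is possible for every $L$, including $L=\infty$.

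The proof uses the following lemma. Up to scaling of rows and columns, its matrix has entries $\sin(\pi(k-l)/M)/(k-l)$. Note that the columns may repeat modulo $M$.

*Lemma 2:* Let $M$ be an odd prime. Let $R$ and $S$ be disjoint sets of integers, where the elements of $R$ are distinct modulo $M$ and $|S|<|R|$. Then the matrix

$$\left[\frac{\theta^{k-l}-1}{k-l}\right]_{k\in R,\ l\in S}$$

has rank $|S|$.

*Proof:* Put $\epsilon=\theta-1$, and let $\mathcal O$ be the localization of $\mathbb Z[\theta]$ at the prime ideal $(\epsilon)$. Its residue field is $\mathbb F_M$. An integer $x$ prime to $M$ is a unit in $\mathcal O$, and $(\theta^x-1)/\epsilon\equiv x\pmod\epsilon$.

Let $\mathcal V$ be the column space over $\mathbb Q(\theta)$. Let $\bar{\mathcal V}\subset\mathbb F_M^R$ be the reduction of $\mathcal V\cap\mathcal O^R$ modulo $\epsilon$. Vectors with independent reductions are independent, so it suffices to find $|S|$ independent vectors in $\bar{\mathcal V}$.

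*Step 1: Repeated classes.* Suppose that the class $r$ contains the elements $l_1,\dots,l_{n_r}$ of $S$. By partial fractions, $\mathcal V$ contains

$$k\mapsto\frac{\theta^{k-r}-1}{\epsilon\,(k-l_1)\cdots(k-l_{h+1})},\qquad 0\le h<n_r.$$

Hence $\bar{\mathcal V}$ contains the function $g_{r,h}$ that equals $(k-r)^{-h}$ for $k\not\equiv r$ and vanishes for $k\equiv r$.

*Step 2: Classes that miss $R$.* Suppose that $s\geq 1$ classes meet $S$ but not $R$, and choose representatives $l_0,\dots,l_{s-1}\in S$. We claim that $\bar{\mathcal V}$ contains $1,k,\dots,k^{s-1}$.

Since $s\le M-|R|$ and $s\le|R|-1$, we have $2s\le M-1$. For $x$ prime to $M$, the binomial series gives

$$\frac{\theta^x-1}{\epsilon x}\equiv\sum_{d=0}^{2s-2}\frac{\epsilon^d(x-1)\cdots(x-d)}{(d+1)!}\pmod{\epsilon^{2s-1}}.$$

The sum is a polynomial in $\epsilon x$ over $\mathcal O$, whose $d$th coefficient is congruent to $1/(d+1)!$ modulo $\epsilon$. For $x=k-l$ it becomes

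$$\sum_{a+b\le2s-2}H_{ab}\,(\epsilon k)^a(-\epsilon l)^b,\qquad H_{ab}\equiv\frac1{a!\,b!\,(a+b+1)}\pmod\epsilon .$$

For $0\le b<s$, take the divided difference in $l$ at the nodes $l_0,\dots,l_b$, and divide by $(-\epsilon)^b$. The differences of the nodes are units, and $2s-1-b\ge s$. We thus obtain vectors $v_b\in\mathcal V$ with

$$v_b(k)\equiv\sum_{a<s}H'_{ab}(\epsilon k)^a\pmod{\epsilon^s},$$

where $H'_{ab}\equiv H_{ab}\pmod\epsilon$ does not depend on $k$.

The Hilbert matrix $[1/(a+b+1)]_{a,b<s}$ has determinant $\prod_{a<b}(b-a)^2/\prod_{a,b}(a+b+1)$. This is a unit, because $2s-1<M$. Hence $[H'_{ab}]_{a,b<s}$ is invertible over $\mathcal O$. For each $a<s$, it follows that $\mathcal V$ contains a vector congruent to $(\epsilon k)^a$ modulo $\epsilon^s$. Dividing by $\epsilon^a$ proves the claim.

*Step 3: Independence.* Let $E\subset R$ be the set of rows congruent to an element of $S$. We have found the following vectors in $\bar{\mathcal V}$:

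- the $|E|$ functions $g_{r,0}$ with $r\in E$;
- the $|S|-|E|-s$ functions $g_{r,h}$ with $1\le h<n_r$;
- the $s$ monomials of Step 2, where now $s=0$ is allowed.

Consider a linear relation among them. Let $\beta_r$ be the coefficient of $g_{r,0}$, and let $Q(k)$ be the combination of monomials. On $R\setminus E$, the relation says that

$$Q(k)+\sum_{r\in E}\beta_r+\sum_r\sum_{1\le h<n_r}\frac{\gamma_{r,h}}{(k-r)^h}=0 .$$

The numerator of this rational function has degree at most $|S|-|E|$. It has $|R|-|E|>|S|-|E|$ distinct zeros in $\mathbb F_M$, so it vanishes identically. Thus all $\gamma_{r,h}=0$ and $Q=-\sum_r\beta_r$. Evaluating the original relation at $k=r\in E$ now gives $\beta_r=0$, and then $Q=0$. ∎

*Proof of Theorem 2:* By (2), we have $j\pi c_{1,n}=(\theta^n-1)/n$ for $n\ne0$. The remaining entry, $\tau=j\pi c_{1,0}=j\pi(1-2/M)$, is transcendental.

Let $S$ be a set of $2N$ columns, and let $W_0\subset W$ be a set of $2N+1$ consecutive rows. Put $S_0=S\cap W_0$. By Lemma 2, the submatrix of $j\pi\mathbf A$ on rows $W_0\setminus S_0$ and columns $S\setminus S_0$ has a nonzero minor of order $|S\setminus S_0|$.

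Adjoin the rows and columns $S_0$ to this minor. The new minor is a polynomial in $\tau$ with algebraic coefficients. The coefficient of $\tau^{|S_0|}$ is the old minor, up to sign. Hence the new minor is nonzero, and Lemma 1(a) completes the proof. ∎

By Theorem 1, $q=2N+1$ is the least possible value for one channel. We may also view $\mathcal M$ as having $\nu N$ bands of width $B/\nu$. Take $f_p=B/\nu$ and $q=2\nu N+1$, and let $M$ be the least prime with $M\ge q$. As $\nu$ grows, the sampling rate and the clock rate both tend to $2NB$. Table I compares the parameters with those proposed in [1].

**TABLE I.** Parameters for uniqueness when $N=6$, $B=50$ MHz and $f_p\approx51.3$ MHz

| Design | $m$ | $q$ | $M$ | Clock rate | Total sampling rate | Supported $f_{\rm NYQ}$ |
|---|---|---|---|---|---|---|
| [1], Option A | 12 | 1 | 195 | 10 GHz | 615 MHz | 10 GHz |
| [1], Option B | 3 | 5 | 195 | 10 GHz | 770 MHz | 10 GHz |
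| Square wave | 1 | 25 | 2 | 103 MHz | 1.28 GHz | any |
| Theorem 2 | 1 | 13 | 13 | 667 MHz | 667 MHz | any |

### C. Trading clock rate for sampling rate

In [1], raising $f_s$ by a factor $q$ is proposed as a way to divide the number of channels by $q$. We now show that it divides the clock rate by $q$ at the same time.

*Theorem 3 (Sufficient conditions, $q<2N$):* Let $q<2N$, and let $M$ be a prime with

$$M/\log M\ge C\,2^qq^2N^2, \tag{5}$$

where $C$ is an absolute constant. If $mq\ge2N$ and $qM\ge L$, then there are sign patterns for which blind recovery is possible.

Together with Theorem 2, this makes (4) necessary and sufficient for all large primes $M$. In particular, for fixed $q<2N\le mq$, the prime number theorem shows that the minimal clock rate is $(1+o(1))f_{\rm NYQ}/q$ as $L\to\infty$.

We first treat the numbers $a_i(n)$ as indeterminates, and then replace them by values arising from signs.

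*Lemma 3:* Let $M$ be odd. Let $S$ be a set of at most $mq$ integers with $|l|\le(qM-1)/2$, and suppose that $q|S|+1<M$. If the $a_i(n)$, $n\in\mathbb Z_M$, are independent indeterminates, then the columns $S$ of (3) have a nonzero minor of order $|S|$.

*Proof: Step 1: Assignments.* Some nonzero residue is not of the form $k-l$ with $k\in W$ and $l\in S$. Cut $\mathbb Z_M$ at this residue, and identify the other residues with an interval of integers containing 0. Each class meeting $S$ has a representative $r$ for which $W-r$ lies in this interval. We name the class by $r$. The differences $k-r$ are now congruent only when equal, so we may index the indeterminates by integers.

Let $n_r\le q$ be the number of columns of $S$ in class $r$. Call $r$ *deficient* if $r\in W\setminus S$. In that case $n_r\le q-1$. We may assume that $|S|=mq$, by adding classes of one column each, with entries $a_i(k-r)/(k-r)$ for large distinct $r$.

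An *assignment* $\psi$ gives $n_r$ rows $(i,k)$ to each class $r$. By Laplace expansion, the determinant is a sum over assignments of the monomials

$$\prod_{i,k}a_i\big(k-\psi(i,k)\big),$$

each multiplied by a product of minors of $G$. Row $k=r$ of $G$, restricted to class $r$, is zero if $r$ is deficient, and is a unit vector otherwise. The other rows form a Cauchy matrix. The multiplier is therefore nonzero exactly when $\psi$ is *admissible*: the rows of each class have distinct values of $k$, and no deficient class $r$ receives $k=r$. It suffices to find an admissible assignment whose monomial arises from no other admissible assignment.

*Step 2: Construction.* Order the rows lexicographically by $(i,k)$. Give them to the classes in consecutive blocks, in decreasing order of $r$, and call this assignment $\psi_0$. Each class receives distinct values of $k$ and meets at most two channels, which are adjacent.

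In channel $i$, the difference $k-\psi_0(i,k)$ is strictly increasing in $k$. It is negative on an initial interval $V_i\subset W$, zero in at most one row, and positive on a final interval $U_i$. Suppose that the zero row belongs to a deficient class $r$. This class misses some value of $k$ under $\psi_0$. If it misses some $k>r$, add the zero row to $U_i$. Otherwise add it to $V_i$. After this step:

(∗) Class $r$ has at most $|\{k\in W:k>r\}|$ rows in the sets $U_i$ altogether, and at most $|\{k\in W:k<r\}|$ rows in the sets $V_i$.

We now permute the classes within $U_1,U_2,\dots$ in turn. Let $r$ be the largest class on $U_i$, so that $k\ge r$ throughout $U_i$. Call $k\in U_i$ *available* if $k>r$ and $k$ was not given to $r$ in $U_{i-1}$. Give $r$ the smallest available positions. Place the other classes on the remaining positions, in decreasing order as $k$ increases.

There are enough available positions. Indeed, a position can be unavailable only if $U_i$ contains the zero row, or if $r$ occurs in channel $i-1$ and is thus the largest class of channel $i$. In both cases $U_i$ contains every $k\in W$ with $k>r$, so (∗) applies. The other classes on $U_i$ occur in no earlier channel, and they receive positive differences.

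Treat the sets $V_i$ symmetrically, reversing the order of the channels, of the positions and of the classes. The resulting assignment $\phi$ has positive differences on the $U_i$ and negative differences on the $V_i$. By construction, it is admissible.

*Step 3: Uniqueness.* Let $\psi$ be admissible, with the same multiset of differences as $\phi$ in every channel. Then $\sum_k\psi(i,k)=\sum_k\phi(i,k)$ for each $i$. Since $\phi$ fills the channels in decreasing order of the classes, induction on $i$ shows that $\psi$ and $\phi$ put the same multiset of classes in each channel.

In channel $i$, the assignment $\psi$ has $|U_i|$ positive differences. Their sum equals that for $\phi$, namely the sum of the $|U_i|$ largest positions minus the sum of the $|U_i|$ smallest classes of the channel. This is the largest possible value. Hence the positive differences of $\psi$ occur exactly on $U_i$, with the same classes as for $\phi$. Comparing sums of squared differences gives

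$$\sum_{k\in U_i}k\,\psi(i,k)=\sum_{k\in U_i}k\,\phi(i,k).$$

Assume inductively that $\psi=\phi$ on $U_{i-1}$. Then $\psi$ gives the largest class on $U_i$ only available positions. Among arrangements with this property, $\phi$ is the unique minimizer of the displayed sum. Indeed, any other arrangement allows a swap that moves a larger class to a smaller position, and such a swap decreases the sum. Thus $\psi=\phi$ on $U_i$. The same argument applies to the $V_i$, and so $\psi=\phi$. ∎

*Lemma 4:* Let $M$ be prime, let $t\ge2$, and let $T\subset\mathbb Z_M\setminus\{0\}$ have at most $t$ elements. For a polynomial $P$ with $M$ independent uniform signs as coefficients, put $\mathbf v=(P(\theta^n))_{n\in T}$. Every nonzero complex polynomial $F$ of degree at most $q$ satisfies

$$\Pr[F(\mathbf v)=0]\le\big(q\,2^{-h}\big)^{1/2^q},\qquad h=\lfloor M/(qt)\rfloor .$$

*Proof:* We may assume that $F$ has degree $d\ge1$ and that $q2^{-h}<1$. Split the signs into $d$ consecutive blocks, each of length at least $ht$. Accordingly, write $\mathbf v=\mathbf v_1+\dots+\mathbf v_d$, and let the $\mathbf v_b'$ be independent copies.

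By $d$ applications of the Cauchy–Schwarz inequality, $\Pr[F(\mathbf v)=0]^{2^d}$ is at most the probability that $F$ vanishes at all $2^d$ sums formed by choosing $\mathbf v_b$ or $\mathbf v_b'$ in each block. The alternating sum of these values is a nonzero $d$-linear form in the vectors $\mathbf v_b-\mathbf v_b'$. Substitute these vectors one at a time. It then suffices to prove that

$$\Pr[\Lambda(\mathbf v_b-\mathbf v_b')=0]\le2^{-h}$$

for every nonzero linear functional $\Lambda$. Expanding the coefficients of $\Lambda$ in a basis over $\mathbb Q(\theta)$, we may assume that they lie in $\mathbb Q(\theta)$.

Let $I$ be the block. Then $\Lambda(\mathbf v_b)=\sum_{s\in I}\alpha_s\gamma_s$, where $\gamma_s=\sum_{n\in T}\Lambda_n\theta^{ns}$. Fix $n_0$ with $\Lambda_{n_0}\ne0$. Since $(h-1)t<M-1$, we can choose nonzero residues $g_1,\dots,g_h$ with $g_en_0\notin g_1T\cup\dots\cup g_{e-1}T$ for every $e$.

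Apply the automorphisms $\theta\mapsto\theta^{g_e}$ to the sequence $(\gamma_s)_{s\in I}$. The $h$ resulting sequences involve at most $ht\le|I|$ exponentials $s\mapsto\theta^{ns}$. These are independent on $I$, by the Vandermonde determinant. Each sequence involves an exponential absent from the earlier ones, so the sequences form a matrix of rank $h$.

A rational relation among the $\gamma_s$ is also a relation among the columns of this matrix. Hence some $h$ of the $\gamma_s$ are independent over $\mathbb Q$. Once all other signs are fixed, at most one choice of these $h$ signs makes $\Lambda(\mathbf v_b)=\Lambda(\mathbf v_b')$. ∎

*Proof of Theorem 3:* By discarding channels, we may assume that $m\le2N$. By Lemma 1(a), only the $qM$ columns with $|l|\le(qM-1)/2$ matter. Draw all signs independently and uniformly.

For a set $S$ of $2N$ of these columns, let $F_S$ be the minor given by Lemma 3. It is homogeneous, of degree at most $q$, in the variables of each channel. It involves at most $t=2Nq$ residues.

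Since $M$ is odd, each $a_i(0)$ takes one of $M+1$ nonzero values. By homogeneity, $F_S$ remains a nonzero polynomial when the $a_i(0)$ are fixed at any such values. For $n\not\equiv0$, the number $a_i(n)$ is a fixed nonzero multiple of $P_i(\theta^n)$.

Apply Lemma 4 to one channel after another, and take a union bound over $S$ and over the values of the $a_i(0)$. The probability that some $F_S$ vanishes is at most

$$(qM)^{2N}(M+1)^m\,m\,\big(q2^{-h}\big)^{1/2^q},\qquad h=\lfloor M/(2Nq^2)\rfloor .$$

Under (5), this is less than 1. ∎

## IV. Stability

### A. A common clock

Uniqueness does not imply robustness to noise. We next determine the order of the best possible gain when $f_{\rm NYQ}=\lambda f_c$.

*Theorem 4 (Common clock):* Fix $N$, $q$ and a noninteger $\lambda$ with $0<\lambda<\min(q,N)$. Let $L=\lambda M$, where $M$ is any sufficiently large integer. Then all sign patterns satisfy

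$$\sigma^2\le C\,m/L^{2\lceil\lambda\rceil-1}.$$

If $m\ge C\log M$, then some sign patterns satisfy

$$\sigma^2\ge\kappa\,m/L^{2\lceil\lambda\rceil-1}.$$

The constants depend only on $N$, $q$ and $\lambda$.

*Proof:* Put $\rho=\lceil\lambda\rceil$ and $\delta=\lambda-\rho+1\in(0,1)$.

*Upper bound.* Consider the integers $l_0\in(-L/2,\,L/2-(\rho-1)M)$ whose distance from $M\mathbb Z$ is at least $\delta M/8$. There are at least $\delta M/2$ of them, and they are distinct modulo $M$. By Parseval's identity, $\sum_{n=1}^{M-1}|a_i(n)|^2\le M^2$. Hence one of these integers satisfies

$$\sum_{i,k}|a_i(k-l_0)|^2\le CmM.$$

Let $l_b=l_0+bM$ for $0\le b<\rho$. Define $\mathbf u$ on these columns by the partial fraction expansion

$$\sum_b\frac{u_{l_b}}{k-l_b}=\frac{k^{\rho-1}}{\prod_b(k-l_b)}.$$

Then $|u_{l_b}|=|l_b|^{\rho-1}/\prod_{b'\ne b}|l_b-l_{b'}|\ge\kappa$. For $k\in W$, the right side has modulus at most $CM^{-\rho}$. By (3), $\|\mathbf{Au}\|^2\le CmM^{1-2\rho}$. Since $\rho\le N$, Lemma 1(b) applies with $f_0=0$.

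*Lower bound.* Let $\mathbf u$ be as in Lemma 1(a), and put $w_{k,r}=\sum_{l\equiv r}d_{k-l}u_l$. By (2),

$$(\mathbf{Au})_{i,k}=\sum_s\alpha_{is}\sum_{r\in\mathbb Z_M}\theta^{(k-r)s}w_{k,r}.$$

For each $k$, at most $2N$ of the $w_{k,r}$ are nonzero.

A random $m\times M$ sign matrix $\mathbf S$ satisfies $\|\mathbf{Sv}\|^2\ge m\|\mathbf v\|^2/2$ on any given real subspace of dimension $d$, except with probability $e^{Cd-\kappa m}$ [10]. Apply this to the real and imaginary parts of the vectors with a given set of $2N$ discrete Fourier frequencies, and take a union bound over these sets. For $m\ge C\log M$, we obtain patterns such that

$$\|\mathbf{Au}\|^2\ge\frac{mM}2\sum_{r}\sum_{k\in W}|w_{k,r}|^2 \tag{6}$$

for every such $\mathbf u$.

Fix a class $r$. Let $l_1,\dots,l_\nu$ be its members with $|l|<(L+1)/2$, where $l_1$ is nearest to 0. Since $L+1<\rho M$, we have $\nu\le\rho\le q$. Write

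$$\sum_b\frac{u_{l_b}}{k-l_b}=\frac{Q(k)}{\prod_b(k-l_b)},\qquad\deg Q<\nu .$$

For every $k\in W$, including $k=l_1$, we have $w_{k,r}=d_{k-l_1}Q(k)/\prod_{b\ge2}(k-l_b)$. Also $|k-l_1|\le3M/4$, so $|d_{k-l_1}|\ge\kappa/M$. It follows that $|Q(k)|\le CM^\nu|w_{k,r}|$.

Since $\deg Q<q$, interpolation on $W$ bounds the coefficients of $Q$ by $CM^\nu\max_k|w_{k,r}|$. Consequently,

$$|u_{l_b}|=\frac{|Q(l_b)|}{\prod_{b'\ne b}|l_b-l_{b'}|}\le CM^\nu\max_k|w_{k,r}| .$$

Substituting in (6) gives $\|\mathbf{Au}\|^2\ge\kappa mM^{1-2\rho}\|\mathbf u\|^2$. ∎

For $\lambda<1$, this is the gain $m/L$ of the usual converter. It falls to $m/L^3$ for $1<\lambda<2$, to $m/L^5$ for $2<\lambda<3$, and so on.

### B. Free switching instants

We now drop the common grid, and restrict only the number of transitions.

*Theorem 5 (Free switching):* The following hold with absolute constants.

(a) Let $L\ge8q$. If every $p_i$ changes sign at most $J$ times per period, then $\sigma^2\le CmqJ/L^2$.

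(b) Let $2N\le J\le L$ and $m\ge CN\log L$. There are sign waveforms with at most $J$ transitions per period, spaced at least $1/(2J)$ apart, such that $\sigma^2\ge\kappa mJ/L^2$. This holds already for $q=1$.

*Proof:* (a) On one period, $p_i(t+1/L)\ne p_i(t)$ on a set of measure at most $J/L$. Parseval's identity gives

$$\sum_n\sin^2(\pi n/L)\,|c_{i,n}|^2\le J/L .$$

The harmonics with $L/8\le|n|\le5L/8$ therefore carry energy at most $CJ/L$. The columns $L/4\le l<L/2$ involve only these harmonics. By averaging, one of them has squared norm at most $CmqJ/L^2$. Now apply Lemma 1(b).

(b) Draw the channels independently, as follows. Let $\tau$ be uniform on $[0,1)$. For $s\in\mathbb Z_J$, let $\xi_s$ be uniform on $[0,1/2]$ and let $\alpha_s$ be a uniform sign, all independent. Put $t_s=\tau+(s+\xi_s)/J$, and set $p(t)=\alpha_s$ on $I_s=[t_s,t_{s+1})$. Each $I_s$ has length between $1/(2J)$ and $3/(2J)$.

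Let $\omega_l^2=J/(J^2+l^2)$. Take $\mathbf u$ as in Lemma 1(a), normalized so that $\sum_l\omega_l^2|u_l|^2=1$. With $g(t)=\sum_lu_le^{j2\pi lt}$, the row $k=0$ of the channel gives

$$Z(\mathbf u)=\sum_s\alpha_s\beta_s,\qquad\beta_s=\int_{I_s}g(t)\,dt .$$

*Second moment.* Averaging over the signs and over $\tau$ yields

$$\mathbb E|Z|^2=J\sum_l|u_l|^2\,\mathbb E\,\frac{\sin^2(\pi l|I_0|)}{(\pi l)^2},$$

where the quotient is $|I_0|^2$ for $l=0$. For $|l|\le J/2$, the quotient is at least $\kappa/J^2$. For $|l|>J/2$, we have $|\mathbb Ee^{j2\pi l|I_0|}|\le8/\pi^2$, so its mean is at least $\kappa/l^2$. Hence $\mathbb E|Z|^2\ge\kappa$.

*Fourth moment.* Put $D=\sum_s|\beta_s|^2$, so that $\mathbb E|Z|^4\le3\,\mathbb ED^2$. We have $|\int_{I_s}e^{j2\pi lt}dt|\le C\omega_l/\sqrt J$. Sparsity then gives $|\beta_s|^2\le CN/J\le C$. Given $\tau$, each $\beta_s$ depends only on $\xi_s$ and $\xi_{s+1}$. Therefore

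$$\operatorname{Var}(D\mid\tau)\le3\sum_s\mathbb E(|\beta_s|^4\mid\tau)\le C\,\mathbb E(D\mid\tau).$$

To bound the last expectation, write $g=g_1+g_2$, where $g_1$ contains the frequencies $|l|\le J$. By the Cauchy–Schwarz inequality,

$$\sum_s\Big|\int_{I_s}g_1\Big|^2\le\frac3{2J}\|g_1\|^2\le C.$$

Let $\Gamma$ be the periodic antiderivative of $g_2$ with zero mean. Given $\tau$, the $t_s$ are uniform on disjoint intervals of length $1/(2J)$. Thus

$$\mathbb E\Big(\sum_s\Big|\int_{I_s}g_2\Big|^2\,\Big|\,\tau\Big)\le4\sum_s\mathbb E\big(|\Gamma(t_s)|^2\mid\tau\big)\le8J\|\Gamma\|^2\le C.$$

It follows that $\mathbb E(D\mid\tau)\le C$, and so $\mathbb E|Z|^4\le C$.

*Uniformity in $\mathbf u$.* By the Paley–Zygmund inequality, after multiplying $\mathbf u$ by one of $\pm1,\pm j$, we have $\Pr[\operatorname{Re}Z(\mathbf u)\ge\kappa_1]\ge\kappa_2$ for absolute constants $\kappa_1,\kappa_2>0$. For a fixed support, these events are half-spaces in $\mathbb R^{4N}$.

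By the Vapnik–Chervonenkis inequality [12], when $m\ge CN$, the empirical frequencies of all half-spaces are within $\kappa_2/2$ of their probabilities, except with probability $e^{-\kappa m}$. There are at most $(L+2)^{2N}$ supports. For $m\ge CN\log L$, some realization therefore has $|Z(\mathbf u)|\ge\kappa_1$ in at least $\kappa_2m/2$ channels, for every normalized $\mathbf u$. Removing the normalization,

$$\|\mathbf{Au}\|^2\ge\kappa m\sum_l\omega_l^2|u_l|^2\ge\kappa\,\frac{mJ}{L^2}\|\mathbf u\|^2 .$$

∎

To compare the two results, fix $N$, $q$ and $\lambda>1$ as in Theorem 4, and take $J=M=L/\lambda$. Free switching achieves a gain of order $m/(\lambda L)$. With the same budget of transitions, a common clock achieves at best the order $m/L^{2\lceil\lambda\rceil-1}$.

## V. Discussion

### A. Related work

The relation (1), the decay of the coefficients $d_n$, and the idea of collapsing channels come from [1]. The independence of the columns of the collapsed system is not proved there. Theorems 2 and 3 establish it. In [4], it is noted that any periodic waveform with nonnegligible harmonics across the Nyquist range may be used. The aliased converter of [3] lowers the sampling rate for a given generator, but keeps $f_c=f_{\rm NYQ}$.

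The closest work on slow switching is that of Harms, Bajwa and Calderbank [5]. They drive the random demodulator by run-length limited sequences on the Nyquist grid, and give sufficient conditions for recovering multitone signals. They also find that repetition-coded sequences, which amount to a slower clock, fail those conditions. Theorems 4 and 5 give a sharp form of this contrast for the MWC, with converses that hold for all waveforms of each type. Run-length limited patterns have also been proposed for the MWC [13]. We know of no earlier uniqueness result for a common clock below the Nyquist rate.

Several proof techniques are borrowed. Reduction modulo $\theta-1$ is the classical route to Chebotarëv's theorem on Fourier minors; see [6]. Isolating an assignment by its multiset of differences is an idea used by Arsovski [7]. Lemma 4 combines decoupling, as in [8], with a counting argument of Odlyzko [9]. The last step of Theorem 5 is the small-ball method [11].

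### B. Concluding remarks

We separated three requirements that a Nyquist-rate clock meets all at once. Uniqueness needs only (4). The attainable gain is limited in proportion to the number of transitions. Reaching that limit with slow waveforms requires transitions that are not confined to a common slow grid.

The sufficiency of (4) is proved only for prime $M$. For $q<2N$, the threshold (5) lies far above practical pattern lengths, and lowering it remains open. Theorems 2 and 3 also do not provide an efficient decoder. In view of Theorem 4, the waveforms of Theorem 5 are the more promising candidates for hardware.
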